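# A Short Proof of One-Step Asymptotic Normality for the Fractional Autoregressive Process with Periodic Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

For the periodic autoregression driven by fractional Gaussian noise, Cai and Shang (arXiv:2503.20736) state that one Fisher scoring step, started from the GPH and generalized least squares estimators, is asymptotically normal with the inverse Fisher information as covariance. This paper gives a self-contained proof in which one identity between projections and one elementary integral replace the limit theory for products of Toeplitz matrices. The statement needs a correction: because of aliasing, it is false for the original starting value on an open set of parameters. We prove it for that starting value in an explicit range. We prove it for all parameters and all the original bandwidths when a $2\times2$ determinant replaces the periodogram in the GPH regression. The limit law of the initial estimator follows from the same estimates.

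## 1 Introduction

Hydrological, climatic and economic records often combine a seasonal pattern with slowly decaying correlations. The periodic fractional autoregressive (PFAR) process
$$X_t=\phi(t)X_{t-1}+\epsilon_t,\qquad \phi(t+2)=\phi(t),\tag{1}$$
where $\epsilon$ is fractional Gaussian noise (fGn) with Hurst index $H$, has both features. Cai and Shang [1] estimate $H$ by the GPH regression on the sums $Z_k=X_{2k+1}+X_{2k+2}$, and $\phi$ by generalized least squares estimation (GLSE). They then take one scoring step on the likelihood of $Z$. Their main result [1, Theorem 4.5] is the asymptotic normality of this One-Step estimator.

This paper makes three contributions. First, it proves the One-Step theorem without appeal to any limit theorem for long-memory processes. Second, it uses the same tools to derive the behaviour of the initial estimator, which is the subject of [1, Theorems 3.8 and 3.9]. Third, it corrects these statements and proves that a correction is necessary.

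The correction has a single cause. The spectral density of $Z$ in [1, Proposition 3.3] omits the aliasing produced by keeping every second sum. For example, if $H=\frac12$ and $\phi=0$, then $Z$ is white noise, whereas that formula is proportional to $|1+e^{i\lambda}|^2$. We use the true density throughout. It contains a white-noise term of order $(\phi(1)-\phi(2))^2$, which biases the GPH estimator.

The regression estimator is due to Geweke and Porter-Hudak [2], and its theory to Robinson [3] and Hurvich, Deo and Brodsky [4]. Deo and Hurvich [5] found its bias under added noise. Our determinant is related to the pooling of adjacent frequencies in [3] and to the use of periodogram matrices in fractional cointegration [6]. Esstafa [7] studied the GLSE under fGn. Ben Hariz, Brouste, Cai and Soltane [8] introduced the whole estimation scheme in the nonperiodic case, and we follow them in expanding the GLSE in $H$.

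The One-Step method goes back to Le Cam [9]; see [10] for starting values slower than $n^{-1/2}$. In [1], its difficult part is imported from Cohen, Gamboa, Lacaux and Loubes [11] and from Lieberman, Rosemarin and Rousseau [12]. That theory needs trace asymptotics for Toeplitz products, which rest on power counting [13, 14] and whose error bound was completed by Takabatake [15]. It also needs Dahlhaus's approximation of inverse Toeplitz matrices and his spectral norm bound [16]. Chong and Mies [17] found a gap in the proof of the latter and gave a substitute, and Takabatake [18] recently proved the sharp bound.

Lemma 2.2 below supplies everything this model needs from those results, and its proof takes half a page. It is a geometric form of Dahlhaus's comparison of $T(w)^{-1}$ with $T(1/w)$. The idea of recovering an orthogonal projection from an explicit oblique one is borrowed from Kerzman and Stein [19].

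Section 2 fixes the notation and states the basic estimates. Sections 3 and 4 treat the initial and One-Step estimators, and Section 5 concludes. The proofs are in the Appendices.

## 2 Preliminaries

### 2.1 The Model, Notations and Assumptions

Write $a=\phi(1)$ and $b=\phi(2)$. As in [1], $X$ is the causal solution of (1). We observe $Y_k=(X_{2k+1},X_{2k+2})^\top$ for $0\le k<n$, and we assume the following.

$\mathcal A_0$: $\theta=(H,a,b)\in\Theta=(0,1)\times(-1,1)^2$.

$\mathcal A_1$: the bandwidth satisfies $m\asymp n^\delta$, where $\frac12<\delta<\frac23$.

**Notation.** An integral without limits is taken over $[-\pi,\pi]$ with respect to $dx/2\pi$, and $L^2$ refers to this measure. Put $e_t(x)=e^{itx}$ and $T(w)=(\int we_{s-t})_{0\le s,t<n}$. Functions also denote multiplication operators. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. The symbol $\tilde O(r_n)$ means $r_nO(n^\varepsilon)$, or $r_nO_{\mathbb P}(n^\varepsilon)$ for random quantities, for every $\varepsilon>0$.

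In this normalization the spectral density of fGn is
$$f(x)=f_H(x)=\Gamma(2H+1)\sin(\pi H)\,|1-e^{ix}|^2\sum_{j\in\mathbb Z}|x+2\pi j|^{-2H-1}.\tag{2}$$

Let $\ell(x)=\log(10/|x|)$. The following terms apply to real even functions that are smooth on $0<|x|\le\pi$.

- A function $h$ is *logarithmic* if $|h|+|xh'|\le C\ell^C$.
- A function $w$ is a *weight* if $w\asymp|x|^\alpha$ for some $|\alpha|<1$, and $|xw'|\le Cw$.
- A smooth family of weights $(w_\vartheta)$ is *regular at $\theta$* if every $\partial_\vartheta^kw_\vartheta/w_\vartheta$ is logarithmic, with all constants uniform and $\sup|\alpha|<1$ for $\vartheta$ near $\theta$.

**Proposition 2.1.**

(i) *The process $Y$ is stationary, with spectral density $\Phi\Phi^*$, where $\Phi(\lambda)=\Psi(\lambda)\operatorname{diag}(\sqrt{f(\lambda/2)},1)$. The matrix $\Psi$ is smooth and invertible on $[-\pi,\pi]$, and $\Psi(-\lambda)=\overline{\Psi(\lambda)}$.*

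(ii) *With $z=e^{-ix}$ and $B(z)=1+(1+b)z+az^2$, the spectral density of $Z$ is given by*
$$g_\theta(2x)=\frac{|B(z)|^2f(x)+|B(-z)|^2f(x+\pi)}{2|1-abz^2|^2}.\tag{3}$$
*There are functions $g_1,g_2$, analytic in $(\theta,\lambda)$ and even in $\lambda\in[-\pi,\pi]$, with $g_1(0)>0$ and*
$$g_\theta(\lambda)=|\lambda|^{1-2H}g_1(\lambda)+\lambda^2g_2(\lambda)+\tau(\theta),\qquad \tau(\theta)=\frac{(a-b)^2f(\pi)}{2(1-ab)^2}.\tag{4}$$

(iii) *The family $(f_H)$ is regular. The family $(g_\vartheta)$ is regular at $\theta$ if $a\ne b$ or $H>\frac12$. At every other $\theta$, the family $g^\circ_\vartheta=g_\vartheta-\tau(\vartheta)$ is regular.*

### 2.2 Properties of the Covariance Matrices

Let $S$ be the orthogonal projection of $L^2$ onto $\mathcal P=\operatorname{span}(e_0,\dots,e_{n-1})$. Its kernel is $D(x-y)$, where $D=\sum_{t=0}^{n-1}e_t$. For a weight $w$, let $P$ be the orthogonal projection onto $\sqrt w\,\mathcal P$. The finite-rank operator
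$$R=w^{1/2}Sw^{-1/2}$$
is an oblique projection onto the same space. The map $c\mapsto\sqrt w\sum_t(T(w)^{-1/2}c)_te_t$ is an isometry of $\mathbb C^n$ onto this space. It identifies $PhP$ with the matrix
$$[h]=T(w)^{-1/2}T(wh)T(w)^{-1/2}.$$

**Lemma 2.2.** *For logarithmic $h$ and $k$, the quantities*
$$\|h(P-S)\|_2,\qquad\|(P-R)h\|_2,\qquad\|PhP-hS\|_2,\qquad\|hP\|$$
*are $\tilde O(1)$. Consequently*
$$\|[h]\|=\tilde O(1),\qquad \operatorname{tr}([h][k])=n\int hk+\tilde O(\sqrt n).\tag{5}$$
*The bounds depend only on the constants in the definitions, so they are uniform in a regular family.*

**Lemma 2.3.** *Let $(w_\vartheta)$ be regular at $\theta$, and put $G(\vartheta)=T(w_\theta)^{-1/2}T(w_\vartheta)T(w_\theta)^{-1/2}$. For any $\kappa>0$, the matrices $G$, $G^{-1}$ and each of their derivatives have norm $\tilde O(1)$, uniformly on $|\vartheta-\theta|\le n^{-\kappa}$.*

## 3 Initial Estimators of PFAR(1) Models

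### 3.1 The GPH Estimator and Its Correction

Let $\lambda_j=2\pi j/n$ and $d_Y(\lambda)=n^{-1/2}\sum_{k=0}^{n-1}Y_ke^{-ik\lambda}$, and define $d_Z$ in the same way. Put
$$J^{(1)}_j=|d_Z(\lambda_j)|^2,\qquad J^{(2)}_j=\big|\det\big(d_Y(\lambda_{2j-1}),d_Y(\lambda_{2j})\big)\big|^2.$$
Let $c_1,\dots,c_m$ be the numbers $\log(2\sin(\lambda_j/2))$, centered to have sum zero. For $p\in\{1,2\}$ define
$$\hat H_n=\frac12-\frac{\sum_{j\le m}c_j\log J_j^{(p)}}{2\sum_{j\le m}c_j^2}.$$
The choice $p=1$ gives the estimator of [1], and $p=2$ gives the corrected one.

### 3.2 The GLSE of the Periodic Coefficients

We use equation (1) for $2\le t\le N+1$, with any $N$ such that $n\le N<2n$. Let $\mathbf y=(X_t)_t$, and let $\mathbf X$ have the columns $\mathbf x_u=(X_{t-1}1_{\{t\equiv u\bmod 2\}})_t$ for $u=1,2$. With $\Omega_H$ the $N\times N$ covariance matrix of fGn, set
$$\hat\phi_n=(\hat a_n,\hat b_n)^\top=(\mathbf X^\top\Omega_{\hat H_n}^{-1}\mathbf X)^{-1}\mathbf X^\top\Omega_{\hat H_n}^{-1}\mathbf y,\qquad\hat\theta_n=(\hat H_n,\hat a_n,\hat b_n).$$
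An estimator may be given any value on the event where its formula is undefined.

### 3.3 Asymptotic Results for the Initial Estimator

**Lemma 3.1.** *We have $\hat H_n=H+\beta_n+m^{-1/2}\eta_n$, where $\eta_n\xrightarrow{\mathcal L}\mathcal N(0,\sigma_p^2)$, $\sigma_1^2=\pi^2/24$ and $\sigma_2^2=\pi^2/12-1/4$. The bias $\beta_n$ is deterministic, and:*

(i) *if $p=2$, or $a=b$, or $H=\frac12$, then $\beta_n=O(m/n)$;*

(ii) *if $p=1$, $a\ne b$ and $H>\frac12$, then $\beta_n\sim-c(m/n)^{2H-1}$ with $c>0$;*

(iii) *if $p=1$, $a\ne b$ and $H<\frac12$, then $\beta_n\to\frac12-H$.*

**Lemma 3.2.** *There is a continuous map $q:\Theta\to\mathbb R^2$ with the following property. If $\Delta_H=\hat H_n-H=O_{\mathbb P}(n^{-\kappa})$ for some $\kappa>0$, then*
$$\hat\phi_n-\phi=(q(\theta)+o_{\mathbb P}(1))\Delta_H+\tilde O(n^{-1/2}).$$
*If also $a=b$, then $\hat a_n-\hat b_n=\tilde O(n^{-1/2}+\Delta_H^2)$.*

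Since $m/n=o(m^{-1/2})$, these lemmas immediately give the next result.

**Theorem 3.3.** *Let $U=(1,q(\theta)^\top)^\top$. In cases (i) and (ii), $\hat\theta_n$ is consistent and*
$$\hat\theta_n-\theta=(\beta_n+m^{-1/2}\eta_n)(U+o_{\mathbb P}(1))+\tilde O(n^{-1/2}).\tag{6}$$
*The convergence $\sqrt m(\hat\theta_n-\theta)\xrightarrow{\mathcal L}\mathcal N(0,\sigma_p^2UU^\top)$ always holds in case (i). In case (ii) it holds exactly when $(1-\delta)(2H-1)>\delta/2$. In case (iii), $\hat H_n\xrightarrow{\mathbb P}\frac12\neq H$.*

**Remark 1.** The proofs of (6) and of consistency work for all $\delta<1$. If the true $H$ is used in the GLSE weights, as in the displayed definition in [1], all our results hold with $q=0$.

## 4 One-Step Estimator of PFAR(1) Models

### 4.1 Construction of the Estimator

With $\mathbf Z=(Z_0,\dots,Z_{n-1})^\top$, the log-likelihood and the Fisher information are
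$$l_n(\vartheta)=-\tfrac12\log\det T(g_\vartheta)-\tfrac12\mathbf Z^\top T(g_\vartheta)^{-1}\mathbf Z,\qquad\mathcal I(\vartheta)=\tfrac12\int\nabla\log g_\vartheta\,(\nabla\log g_\vartheta)^\top.$$
The One-Step estimator is
$$\tilde\theta_n=\hat\theta_n+n^{-1}\mathcal I(\hat\theta_n)^{-1}\nabla l_n(\hat\theta_n).$$

### 4.2 Asymptotic Results for the One-Step Estimator

**Lemma 4.1.** *The matrix $\mathcal I(\theta)$ is invertible for every $\theta\in\Theta$.*

**Lemma 4.2.** *Let $(w_\vartheta)$ be regular at $\theta$ with $w_\theta=g_\theta$, and form $l_n$ and $\mathcal I$ from this family. Then $n^{-1/2}\nabla l_n(\theta)\xrightarrow{\mathcal L}\mathcal N(0,\mathcal I(\theta))$. For any random $\vartheta=\theta+\Delta$ with $\Delta=O_{\mathbb P}(n^{-\kappa})$, $\kappa>0$,*
$$\nabla l_n(\vartheta)+n\mathcal I(\vartheta)\Delta=\nabla l_n(\theta)+\frac n4\int\frac{(\Delta^\top\nabla^2w_\vartheta\,\Delta)\,\nabla w_\vartheta}{w_\vartheta^2}+\tilde O\big(\sqrt n|\Delta|+n|\Delta|^3\big).\tag{7}$$

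These lemmas lead to the main theorem.

**Theorem 4.3.** *Under $\mathcal A_0$ and $\mathcal A_1$,*
$$\sqrt n(\tilde\theta_n-\theta)\xrightarrow[n\to\infty]{\mathcal L}\mathcal N\big(0,\mathcal I(\theta)^{-1}\big)$$
*holds in each of the following cases:*

(a) *$p=2$, with no further restriction;*

(b) *$p=1$, provided that $a=b$, or $H=\frac12$, or $(1-\delta)(2H-1)>\frac14$.*

The unrestricted statement for $p=1$ is false. It fails even where the density is regular and of exact order $|\lambda|^{1-2H}$.

**Proposition 4.4.** *Let $p=1$. If $\theta$ is sufficiently close to $(\frac12,0,0)$, with $H>\frac12$ and $a\ne b$, then $\sqrt n|\tilde\theta_n-\theta|\xrightarrow{\mathbb P}\infty$ for every $\delta\in(\frac12,\frac23)$.*

**Remark 2.** For $p=1$, we make no claim about $\tilde\theta_n$ at parameters covered by neither result.

## 5 Conclusions

The projection onto $\sqrt w\,\mathcal P$ differs from the Fourier projection by $\tilde O(1)$ in Hilbert–Schmidt norm, although both have norm $\sqrt n$. This fact gives the Fisher information, the normality of the score and the expansion of the GLSE. The integral behind it also controls the log-periodogram. Once the regression accounts for aliasing, the three limit theorems of [1] hold on the whole parameter space.

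## Appendices

Appendix 1 proves the preliminary results. Appendices 2 and 3 treat the initial and One-Step estimators, and Appendix 4 gives the counterexample.

## Appendix 1. Proofs for the Spectral Density and the Covariance Matrices

### A.1. Proof of Proposition 2.1

Solving (1) gives $Y_k=F(\mathcal B)\epsilon_{2k+2}$, where $\mathcal B$ is the lag operator and
$$F(z)=\frac{(z+az^2,\ 1+bz)^\top}{1-abz^2},\qquad\det\big(F(z),F(-z)\big)=\frac{2z}{1-abz^2}.$$
Keeping every second term of a series with density $w$ produces the density $\frac12(w(x)+w(x+\pi))$ at frequency $2x$. Hence (i) holds with
$$\Psi(2x)=2^{-1/2}\big(F(z),\sqrt{f(x+\pi)}\,F(-z)\big).$$

The identity $g=|(1,1)\Phi|^2$ gives (3), and shows that $g(\lambda)>0$ for $\lambda\ne0$. Separating the term $j=0$ of (2) in $f(x)$ gives (4), since $B(1)=2+a+b>0$ and $B(-1)=a-b$.

If $a\ne b$ or $H>\frac12$, then (4) and positivity give $g_\vartheta\asymp|\lambda|^{1-2H}+1$ uniformly near $\theta$, where $H$ now denotes the first coordinate of $\vartheta$. Applying $\partial_\vartheta^k$ or $\lambda\partial_\lambda\partial^k_\vartheta$ multiplies this upper bound by at most $C\ell^{|k|}$. For $f_H$ and $g^\circ_\vartheta$, the same argument applies with the bound $|\lambda|^{1-2H}$. ∎

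### A.2. Proof of Lemma 2.2

**(1) The integral.** Choose $|\alpha|/2<\gamma<\frac12$, and put $\omega(x,y)=|s^\gamma-s^{-\gamma}|$ with $s=|y/x|$. Then
$$\big|(w(x)/w(y))^{\pm1/2}-1\big|\le C\omega(x,y),\qquad|h(x)-h(y)|\le C\ell(x)^C\omega(x,y).\tag{8}$$
For $\frac12\le s\le2$ this follows from the derivative bounds, and otherwise from the size bounds.

We have $|D(x-y)|\le\min\big(n,\pi/\big||x|-|y|\big|\big)$. Also $\int_0^\infty(s^\gamma-s^{-\gamma})^2(s-1)^{-2}ds<\infty$, because $2\gamma<1$. Therefore
$$\int|D(x-y)|^2\omega(x,y)^2\,dy\le C\min\big(|x|^{-1},\,n^2|x|^{-2\gamma}\big).\tag{9}$$
Multiply by $\ell(x)^C$ and integrate, splitting at $|x|=n^{-3/(1-2\gamma)}$. The result is at most a power of $\log n$.

The operator $E=R-S$ has kernel $D(x-y)\big(\sqrt{w(x)/w(y)}-1\big)$. Thus (8) and (9) give
$$\|hE\|_2+\|hE^*\|_2+\|Sh-hS\|_2=\tilde O(1).$$

**(2) The identity.** Since $RP=P$ and $PR=R$, we have $EP=P-SP$ and $E^*(1-P)=SP-S$. Adding these gives
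$$P-S=EP+E^*(1-P).$$
This bounds $h(P-S)$. It also bounds $(P-R)h$, which is the adjoint of $h(P-S)-hE^*$. The third bound follows from
$$PhP-hS=Ph(P-S)+(P-S)hS+(Sh-hS)S.$$
For the fourth, use $\|\varphi S\|_2^2=n\int|\varphi|^2$ to get
$$\|hP\|\le\sup_{|x|>1/n}|h|+\|h1_{\{|x|\le1/n\}}S\|_2+\|h(P-S)\|_2=\tilde O(1).$$
Finally, $\operatorname{tr}([h][k])=\langle PhP,PkP\rangle$ and $\langle hS,kS\rangle=n\int hk$. So (5) follows from the Cauchy–Schwarz inequality. ∎

### A.3. Proof of Lemma 2.3

By (5), $|v^\top\partial^kGv|\le\tilde O(1)\,v^\top Gv$, uniformly in $v$ and in $\vartheta$ near $\theta$. Integrating $\nabla\log(v^\top Gv)$ along a segment from $\theta$ shows that $\|G-1\|\to0$ on the given ball. Hence $\|\partial^kG\|=\tilde O(1)$ there. Each derivative of $G^{-1}$ is a finite linear combination of products of $G^{-1}$ and derivatives of $G$. ∎

## Appendix 2. Proofs for the Initial Estimator

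### B.1. Proof of Lemma 3.1

We use $c_j=\log(j/m)+1+o(1)$, which holds uniformly in $j$. It gives $\sum c_j^2\sim m$ and $\sum|c_j|j^{-1/2}=O(\sqrt m)$.

**(1) Comparison with white noise.** For $p=1$, put $d=d_Z$ and $\Phi=\sqrt g$. For $p=2$, put $d=d_Y$ and take $\Phi$ from Proposition 2.1. In both cases the series is obtained by applying the filter $\Phi$ to a standard Gaussian white noise in $\mathbb R^p$. Let $d_0$ be the discrete Fourier transform of that noise.

Then $\Phi(x)^{-1}d(x)-d_0(x)$ is the spectral integral, with respect to the noise, of
$$k_x(y)=n^{-1/2}D(y-x)\big(\Phi(x)^{-1}\Phi(y)-1\big).$$
By (8) and Proposition 2.1(i), the last factor has norm at most $C\omega(x,y)+C|x-y||xy|^{-\gamma}$. For $0<x\le\pi/2$, (9) and the bound $|x-y||D(y-x)|\le C$ now give
$$\int\|k_x\|^2\le\frac C{nx},\qquad\|k_x(y)\|\le\frac C{x\sqrt n}\quad\text{if }x/2\le|y|\le2x.$$

Form the $p\times p$ matrices
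$$\xi_j=\Phi(\lambda_{pj})^{-1}\big(d(\lambda_i)\big)_{p(j-1)<i\le pj},\qquad\zeta_j=\big(d_0(\lambda_i)\big)_{p(j-1)<i\le pj},\qquad\rho_j=\xi_j-\zeta_j.$$
Then $J_j^{(p)}=|\det\Phi(\lambda_{pj})|^2|\det\xi_j|^2$. The entries of all the $\zeta_j$ are independent standard complex Gaussian variables. Since $\Phi(\lambda_{2j})^{-1}\Phi(\lambda_{2j-1})=1+O(1/j)$, we have, in every $L^r(\mathbb P)$ with $r<\infty$,
$$\rho_j=O(j^{-1/2}),\qquad\mathbb E[\rho_j\mid\zeta_j]=O(j^{-3/4}).\tag{10}$$
For the second bound, pair $k_x$ with $n^{-1/2}D(\cdot\mp\lambda_i)$, where $x$ and $\lambda_i$ belong to the $j$th block. On the arc of radius $\sqrt j/n$ about $\pm\lambda_i$, the first function has $L^2$ norm $O(j^{-3/4})$. Off this arc, the second has $L^2$ norm $O(j^{-1/4})$.

**(2) Linearization.** For $r<2$ we have $\mathbb E\|\zeta_j^{-1}\|^r<\infty$, because the length of each row of $\zeta_j^{-1}$ is the reciprocal of the modulus of a standard complex Gaussian variable. For $j$ at least some fixed $j_0$, (10) puts the real covariance matrix of $\xi_j$ between half and twice that of $\zeta_j$. Comparing densities then gives $\mathbb E\|\xi_j^{-1}\|^r\le C_r$.

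The terms with $j<j_0$ are negligible. Indeed, $\Phi\Phi^*\ge c|\lambda|$ and $T(|\lambda|)\ge c/n$. Hence the Fourier coordinates in a block have a real covariance matrix between $c/n$ and $Cn$. It follows that $\log J_j^{(p)}=O_{\mathbb P}(\log n)$; when $p=2$, condition on one column to see this.

For invertible $\zeta$ and $\xi=\zeta+\rho$,
$$\Big|\log\Big|\frac{\det\xi}{\det\zeta}\Big|-\operatorname{Re}\operatorname{tr}(\zeta^{-1}\rho)\Big|\le C\big(\|\zeta^{-1}\rho\|^{3/2}+\|\xi^{-1}\rho\|^{3/2}\big).$$
This is Taylor's formula if $\|\zeta^{-1}\rho\|\le\frac12$. Otherwise it holds because the logarithm lies between $-p\|\xi^{-1}\rho\|$ and $p\|\zeta^{-1}\rho\|$. By Hölder's inequality, the right side has mean $O(j^{-3/4})$ for the $j$th block. Hence
$$\sum c_j\log|\det\xi_j|=\sum c_j\log|\det\zeta_j|+\sum c_j\operatorname{Re}\operatorname{tr}(\zeta_j^{-1}\rho_j)+o_{\mathbb P}(\sqrt m).\tag{11}$$

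Put $\eta_n=-\sqrt m\sum c_j\log|\det\xi_j|/\sum c_j^2$. Both sums on the right of (11) are $O(\sqrt m)$ in $L^1(\mathbb P)$. Thus $\eta_n=O_{\mathbb P}(1)$, which is all that Theorem 4.3 needs from $\eta_n$.

**(3) The bias.** The remaining term is
$$\beta_n=\frac12-H-\frac{\sum c_j\log|\det\Phi(\lambda_{pj})|^2}{2\sum c_j^2}.$$
In case (i), Proposition 2.1 gives
$$\log|\det\Phi(\lambda)|^2=\text{const}+(1-2H)\log(2\sin(\lambda/2))+O(\lambda),$$
so $\beta_n=O(m/n)$. In case (ii), the last term is instead $(\tau/g_1(0)+o(1))\lambda^{2H-1}$. The claim follows by Riemann sums, since
$$\int_0^1(1+\log s)s^{2H-1}ds=\frac{2H-1}{4H^2}>0.$$
In case (iii), $g(\lambda)\to\tau>0$ as $\lambda\to0$, so the quotient in $\beta_n$ tends to zero.

**(4) The limit law.** In the last sum of (11), replace $\rho_j$ by $\rho_j'=\rho_j-\mathbb E[\rho_j\mid\zeta_j]$, and replace $\zeta_j^{-1}$ by $\chi_j=\zeta_j^{-1}1_{\{\|\zeta_j^{-1}\|\le m^{1/4}\}}$. By (10) and Hölder's inequality, this changes the sum by $o(\sqrt m)$ in $L^1(\mathbb P)$. The variables $s_j=\operatorname{Re}\operatorname{tr}(\chi_j\rho_j')$ satisfy $\mathbb Es_j^2\le C\sqrt m/j$.

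For $k\ne j$ put $\rho_{jk}=\mathbb E[\rho_j\mid\zeta_k]$. The pair $(\rho_j'-\rho_{jk},\rho_k'-\rho_{kj})$ is centered and independent of $(\zeta_j,\zeta_k)$, and $\mathbb E\chi_j=0$ by symmetry. Therefore
$$|\mathbb Es_js_k|=\big|\mathbb E[\operatorname{Re}\operatorname{tr}(\chi_j\rho_{jk})\operatorname{Re}\operatorname{tr}(\chi_k\rho_{kj})]\big|\le C\sqrt m\;\mathbb E\big(\|\rho_{jk}\|_2^2+\|\rho_{kj}\|_2^2\big).$$
Bessel's inequality gives $\sum_k\mathbb E\|\rho_{jk}\|_2^2\le C/j$. Hence $\mathbb E(\sum c_js_j)^2=O(\sqrt m\log^3m)=o(m)$.

Only the first sum on the right of (11) remains. Lindeberg's theorem applies to it and gives $\sigma_p^2=\frac14\operatorname{Var}\log|\det\zeta_1|^2$. The stated values follow because $|\det\zeta_1|^2$ is a product of independent Gamma variables with shapes $1,\dots,p$. ∎

### B.2. Proof of Lemma 3.2

Use Section 2.2 with $w=f$ and dimension $N$, and shift time so that $0\le t<N$. Identify each Gaussian variable with its image under the isometry $\epsilon_t\mapsto\sqrt f\,e_t$. For $t\equiv u$, the variable $X_{t-1}$ becomes $A_u\sqrt f\,e_t$, where
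$$A_1=\frac{z+bz^2}{1-abz^2},\qquad A_2=\frac{z+az^2}{1-abz^2},\qquad\int A_u=0.$$
Let $\Pi$ be translation by $\pi$, and put $r=\sqrt{\Pi f/f}\in L^2$. The operator
$$K_u=\tfrac12A_u\big(1+(-1)^u\Pi\circ r\big)R=\sum_{t\equiv u}\langle\,\cdot\,,f^{-1/2}e_t\rangle A_u\sqrt f\,e_t$$
sends $\epsilon_t$ to the $t$th entry of $\mathbf x_u$.

The components $\xi_k$ of $\xi=\Omega_H^{-1/2}\epsilon$ form an orthonormal basis of the range of $P$. Define the random variable $\mathsf b(K,K')=\sum_k(K\xi_k)(K'\xi_k)$. Isserlis' formula gives
$$\mathbb E\,\mathsf b(K,K')=\langle KP,K'P\rangle,\qquad\operatorname{Var}\mathsf b(K,K')\le2\|KP\|_2^2\|K'P\|^2.\tag{12}$$
With $\psi=\partial_H\log f$ and $M=\mathbf X^\top\Omega_H^{-1}\mathbf X/N$, we have
$$NM_{uv}=\mathsf b(K_u,K_v),\qquad\mathbf x_u^\top\Omega_H^{-1}\epsilon=\mathsf b(K_u,1),\qquad\mathbf x_u^\top(\partial_H\Omega_H^{-1})\epsilon=-\mathsf b(K_u,P\psi).$$

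**(1) The denominator.** For $L\ge0$, Fejér's theorem gives
$$\frac1N\|r1_{\{r>L\}}R\|_2^2=\int1_{\{r>L\}}\,\Pi f\cdot\Big(\frac{|D|^2}N*\frac1f\Big)\longrightarrow\int r^21_{\{r>L\}}.$$
Here we use $L^1$ convergence if $H\le\frac12$, when $f$ is bounded. Otherwise we use uniform convergence, since $1/f$ is continuous.

Taking $L=0$ gives $\|K_u\|_2=O(\sqrt N)$. Taking $L$ large, and using $P=RP$ and Lemma 2.2, gives $\|rP\|+\|r(P-S)\|_2=o(\sqrt N)$. By (12), $\operatorname{Var}M_{uv}\to0$. In the mean we may replace $K_uP$ by $\frac12A_u(1+(-1)^u\Pi\circ r)S$, which multiplies $e_t$ by $\frac12A_u(1+(-1)^{u+t}/r)$. Hence
$$M_{uv}\xrightarrow{\mathbb P}Q_{uv}=\frac14\int A_u\overline{A_v}\big(1+(-1)^{u+v}r^{-2}\big).$$
The matrix $Q$ is positive definite, since $c^\top Qc=0$ forces $c_1A_1\pm c_2A_2=0$ for both signs.

**(2) The numerator.** Let $h$ be $1$, $\psi$ or $A_1$. Since $K_uR=K_u$, Lemma 2.2 gives
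$$\mathbb E\,\mathsf b(K_u,h)=\operatorname{tr}(\bar hK_u)+\operatorname{tr}\big(K_u(P-R)\bar h\big)=\frac N2\int A_u\bar h+\tilde O(\sqrt N).\tag{13}$$
By (12), the same estimate holds for $\mathsf b(K_u,h)$ itself. Replacing $\psi$ by $P\psi$ costs $\tilde O(\sqrt N)$, because $\|P\psi P-\psi P\|_2=\tilde O(1)$.

**(3) Expansion in $H$.** Both $\Omega_H^{-1/2}\mathbf X$ and $\xi$ have norm $O_{\mathbb P}(\sqrt N)$. Expand $\Omega^{-1}_{\hat H_n}$ by Lemma 2.3, to order zero in the denominator and to order one in the numerator. This gives
$$\hat\phi_n-\phi=-\tfrac12\Delta_HM^{-1}\Big(\int A_u\psi\Big)_{u=1,2}+\tilde O(n^{-1/2}+\Delta_H^2).$$
The first claim follows with $q=-\frac12Q^{-1}(\int A_u\psi)_u$, which is continuous by dominated convergence.

If $a=b$, then $A_1=A_2$ and $(K_1+K_2)P=A_1P$. With $\mathbf 1=(1,1)^\top$, step (2) gives $M\mathbf 1=\frac12(\int|A_1|^2)\mathbf 1+\tilde O(n^{-1/2})$. The two entries of $M^{-1}\mathbf 1$ therefore differ by $\tilde O(n^{-1/2})$, which proves the second claim. ∎

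## Appendix 3. Proofs for the One-Step Estimator

### C.1. Proof of Lemma 4.1

Suppose that the derivative $\partial_vg$ in a direction $v=(v_0,v_1,v_2)$ vanishes identically. By (4), the function $\lambda^{1-2H}(\partial_vg_1-2v_0g_1\log\lambda)$ agrees for $\lambda>0$ with a function analytic at zero. This forces $v_0=0$.

If $H\ne\frac12$, it also forces $\partial_vg_1=0$. Now $g_1(2x)$ equals $|B(z)/(1-abz^2)|^2$ times a positive factor that does not depend on $a$ or $b$. So $\partial_v|B(z)/(1-abz^2)|^2$ vanishes on an arc, and hence on the circle. By (3), $\partial_vg=0$ also at $(\frac12,a,b)$.

We may therefore assume $H=\frac12$. With $y=\cos\lambda$, $c=ab$ and $\nu=1+a^2+(1+b)^2$, we have $g=(\nu+2ay)/(1+c^2-2cy)$. Thus
$$(\partial_v\nu+2v_1y)(1+c^2-2cy)=2(\nu+2ay)(c-y)(bv_1+av_2).$$
The coefficients of $y^2$ give $av_2=0$. Those of $y$ then give
$$(1+b)\big(1+b^2+b(1-a^2)\big)v_1=0,$$
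so $v_1=0$. The constant terms finally give $v_2=0$. ∎

### C.2. Proof of Lemma 4.2

The vector $\xi=T(w_\theta)^{-1/2}\mathbf Z$ is standard normal. With $W=G^{-1}(\partial_iG)G^{-1}$,
$$2\partial_il_n(\vartheta)=\operatorname{tr}\big(W(\vartheta)(\xi\xi^\top-1)\big)+\operatorname{tr}\big(W(\vartheta)(G(\theta)-G(\vartheta))\big).\tag{14}$$
In particular, $2v^\top\nabla l_n(\theta)=\xi^\top[h]\xi-\operatorname{tr}[h]$ for $h=v^\top\nabla\log w_\theta$. This is a weighted sum of independent centered $\chi_1^2$ variables. By (5), the weights are $\tilde O(1)$ and their squares sum to $2nv^\top\mathcal I(\theta)v+o(n)$. Lyapunov's theorem gives the limit law.

Expand the first term of (14) to second order about $\theta$. The constant term is $2\partial_il_n(\theta)$. The other coefficients are centered quadratic forms with deterministic matrices of norm $\tilde O(1)$, by Lemma 2.3, so they are $\tilde O(\sqrt n)$. The remainder is $\tilde O(|\Delta|^3(|\xi|^2+n))$.

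In the second term, expand $G(\theta)$ to second order about $\vartheta$. The remainder contributes $\tilde O(n|\Delta|^3)$. By (5), uniformly in $\vartheta$,
$$\operatorname{tr}\big(W(\vartheta)\,\partial^kG(\vartheta)\big)=n\int\frac{\partial_iw_\vartheta\,\partial^kw_\vartheta}{w_\vartheta^2}+\tilde O(\sqrt n).$$
Adding the two expansions gives (7). ∎

### C.3. Proof of Theorem 4.3

In cases (a) and (b), (6) gives $\Delta=\hat\theta_n-\theta=O_{\mathbb P}(n^{-\kappa})$ for some $\kappa>\frac14$.

**(1) The case $a\ne b$ or $H>\frac12$.** The family $(g_\vartheta)$ is regular, and $n|\Delta|^2=o_{\mathbb P}(\sqrt n)$. So (7) gives
$$\mathcal I(\hat\theta_n)\sqrt n(\tilde\theta_n-\theta)=\frac{\nabla l_n(\hat\theta_n)+n\mathcal I(\hat\theta_n)\Delta}{\sqrt n}=\frac{\nabla l_n(\theta)}{\sqrt n}+o_{\mathbb P}(1).\tag{15}$$
By dominated convergence, $\mathcal I(\hat\theta_n)\xrightarrow{\mathbb P}\mathcal I(\theta)$. Lemmas 4.1 and 4.2 and Slutsky's theorem finish the proof.

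**(2) The nonperiodic case $a=b$, $H\le\frac12$.** Here Lemma 4.2 applies to the likelihood $l_n^\circ$ and information $\mathcal I^\circ$ of the family $g^\circ$. At $\theta$, its score and information agree with those of $g$. Below, all quantities are evaluated at $\hat\theta_n$ unless marked otherwise. To recover (15) and conclude, it suffices to prove
$$\mathcal I-\mathcal I^\circ=o_{\mathbb P}(1),\qquad(\mathcal I-\mathcal I^\circ)\Delta=o_{\mathbb P}(n^{-1/2}),\qquad\nabla l_n-\nabla l_n^\circ=o_{\mathbb P}(\sqrt n).\tag{16}$$
Lemma 3.2 and (4) give $\tau=\tilde O(1/n)$, $|\nabla\tau|\le C\sqrt\tau$ and $|\Delta^\top\nabla\tau|\le C\tau$. Put $\alpha=1-2H\in[0,1)$.

*The information.* Let $h=\nabla\log g^\circ$ and $k=\nabla\log g-h=(\nabla\tau-\tau h)/g$. Then
$$2(\mathcal I-\mathcal I^\circ)=\int(hk^\top+kh^\top+kk^\top),\qquad|k|\le C\ell\sqrt\tau/g,\qquad|k^\top\Delta|\le C\ell\tau/g.$$
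The first two terms are $O(\sqrt\tau)$. For the third, use $g^2\ge(g^\circ)^{1+c}\tau^{1-c}$, where $c>0$ is small enough that $\alpha(1+c)<1$. This gives $\int|k|^2=O(\tau^c)$ and $\int|k||k^\top\Delta|=O(\tau^{1/2+c})$. The first two claims of (16) follow.

*The score.* Put $V=T(g^\circ)^{-1}$ and $y=V\mathbf Z$, and let $V_0,y_0$ be their values at $\theta$. The Cauchy–Schwarz inequality gives $V_0\le T(1/g_\theta)$. Hence $\operatorname{tr}V_0=O(n)$ and, on splitting at $|x|=1/n$, $\|V_0\|=O(n^\alpha)$. The centered variable $|y_0|^2-\operatorname{tr}V_0$ thus has variance $O(n^{1+\alpha})$.

Expand $V=V_0^{1/2}G^{-1}V_0^{1/2}$ by Lemma 2.3. The linear coefficients of $y$ have mean square $\tilde O(\operatorname{tr}V_0)$. We obtain $\|V\|=\tilde O(n^\alpha)$ and
$$\operatorname{tr}(V-V_0)=\tilde O(n|\Delta|),\qquad|y-y_0|=\tilde O\big(\sqrt n|\Delta|+n^{(1+\alpha)/2}|\Delta|^2\big).$$
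Therefore $|y|^2=O_{\mathbb P}(n)$, and $|y|^2-\operatorname{tr}V=O_{\mathbb P}(n^{1-c})$ for some $c>0$.

Let $L=(1+\tau V)^{-1}$ and $\xi'=V^{1/2}\mathbf Z$, so that $|\xi'|=\tilde O(\sqrt n)$. Since $T(g)^{-1}=LV$,
$$2\partial_i(l_n-l_n^\circ)=\partial_i\tau\,\big(|Ly|^2-\operatorname{tr}LV\big)+\xi'^\top\big(L[h_i]L-[h_i]\big)\xi'+\operatorname{tr}\big((1-L)[h_i]\big),$$
where the brackets refer to the weight $g^\circ$. As $\|1-L\|=\tilde O(n^{\alpha-1})$, the first term is $\tilde O(n^{1/2-c}+n^{\alpha-1/2})$. As $(1-L)\xi'=\tau LV^{1/2}y$, the second is $\tilde O(n^{\alpha/2})$. The third is $\tilde O(\tau\operatorname{tr}V)=\tilde O(1)$. This proves (16). ∎

## Appendix 4. Failure of the Uncorrected Estimator

### D.1. Proof of Proposition 4.4

Take $\frac12<H<\frac34$ and $a\ne b$. Then $(1-\delta)(2H-1)<\frac14$, so $\sqrt n\beta_n^2\to\infty$. By (6), $\hat\theta_n-\theta=\beta_n(U+o_{\mathbb P}(1))$. The third component of (7) now reads
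$$\big(\mathcal I(\hat\theta_n)(\tilde\theta_n-\theta)\big)_3=\tfrac14\beta_n^2\big(\mu(\theta)+o_{\mathbb P}(1)\big),\qquad\mu(\theta)=\int\frac{(U^\top\nabla^2g_\theta\,U)\,\partial_bg_\theta}{g_\theta^2}.$$
By (4) and dominated convergence, $\mu$ is continuous on $\{H\ge\frac12\}$. It therefore suffices to show that $\mu(\theta_0)\neq0$ at $\theta_0=(\frac12,0,0)$.

At $\theta_0$ we have $g=\partial_bg=2$. Hence $\mu(\theta_0)=\frac12U^\top\nabla^2\Sigma\,U$, where $\Sigma=\operatorname{Var}Z_0$. Also $Q$ is half the identity, $A_u=z$, and
$$\int A_u\psi=\partial_H(2^{2H-1}-1)\big|_{H=1/2}=\log4.$$
Thus $U=(1,-\log4,-\log4)^\top$.

On the plane $a=b=\varphi$,
$$Z_0=\epsilon_2+(1+\varphi)(\epsilon_1+\varphi\epsilon_0+\varphi^2\epsilon_{-1}+\cdots).$$
As a function of $(H,\varphi)$, the variance therefore satisfies
$$\Sigma(H,0)=4^H,\qquad\partial_\varphi\Sigma(H,0)=9^H-1,\qquad\Sigma(\tfrac12,\varphi)=\frac2{1-\varphi}.$$
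It follows that
$$2\mu(\theta_0)=2\log^24-6\log4\,\log9+4\log^24=6\log4\,\log\tfrac49\ne0.$$
For the variant in Remark 1, $U=(1,0,0)^\top$ and $\mu(\theta_0)=\log^24\ne0$. ∎
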